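\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=cyan]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\anc}{\mathrm{anc}}
\newcommand{\pb}{\bar p}
\newcommand{\vb}{\bar v}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Graph Attention for Perfect Node Classification:\\ Sharp Thresholds for One Layer and for Every Fixed Depth}
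\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\frenchspacing

\begin{abstract}
Attention and other nonlinear forms of message passing are widely used in place of graph convolution. We ask how much they can gain when the task is to label every node of a two-class contextual stochastic block model. Fountoulakis, Levi, Yang, Baranwal and Jagannath conjectured that no graph attention layer succeeds when the feature signal is a constant factor below the level needed by graph convolution. We prove this conjecture, with the optimal constant, for every classifier that sees all the features and the node's own edges. The proof gives the sharp threshold for such classifiers in sparse and dense graphs, and a single attention head attains it. We also find the sharp threshold for arbitrary message passing of any fixed depth $L$, for degrees from polylogarithmic to polynomial, apart from finitely many exponents. Plain averaging is optimal while the diameter of the graph is at least $2L$. The threshold then drops each time the diameter does.
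\end{abstract}

\section{Introduction}
A graph neural network labels a node by combining its features with those of nearby nodes. The simplest way to combine them is graph convolution, which takes an average. Graph attention~\cite{Vel18} lets the weights in the average depend on the features, and general message passing allows arbitrary functions. One would like to know which classification problems this extra freedom makes solvable.

The standard setting for the question is the contextual stochastic block model (CSBM)~\cite{DSMM18}, in which a two-community random graph on $n$ nodes carries Gaussian features with means $\pm\mu$ and noise level $\sigma$. Baranwal, Fountoulakis and Jagannath~\cite{BFJ21} explained what convolution does in this model. If the edge probabilities within and between classes are $p$ and $q$, and the expected degree is $D$, then averaging multiplies the signal by $\Gamma=(p-q)/(p+q)$ and divides the noise by $\sqrt D$. Moreover, different nodes average over substantially different sets, so some node sees a noise of order $\sqrt{\log n}$ standard deviations. The natural scale for labelling all nodes by convolution is therefore $\norm{\mu}/\sigma\approx\sqrt{\log n/(D\Gamma^2)}$.

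Fountoulakis, Levi, Yang, Baranwal and Jagannath~\cite[Section 3.2]{FLYBJ23} conjectured that attention cannot improve on this scale. Their conjecture concerns the hard regime, where the features alone do not separate the classes. It asserts that for some absolute constant $M>0$, every single-layer graph attention model fails with high probability to classify all nodes whenever
\begin{equation}\label{eq:conj}
\norm{\mu}\le M\sigma\sqrt{\frac{\log n}{n(p+q)}\,(1-\max(p,q))}\cdot\frac{p+q}{|p-q|}.
\end{equation}
We prove this, and then answer the same question at every fixed depth. Our method uses a change of measure, which makes it apply to all architectures at once. At depth $L$ we condition on the graph and work with nearly orthogonal convolutions of the noise, as in~\cite{BFJ21}.

\subsection{Previous work}
The negative result on convolved data in~\cite{BFJ21} concerns linear classifiers. In~\cite{FLYBJ23}, failure is proved for one explicit family of attention functions and for an idealized attention that is independent of the features. Later papers construct better architectures~\cite{JSLV23,Ma25}. For depth $L$, Wang, Baranwal and Fountoulakis~\cite{WBF24} show that corrected convolutions separate the classes once $\norm\mu/\sigma\ge C\sqrt{\log n}\,\max\{n^{-1/2},(C/(\Gamma\sqrt{np}))^{L}\}$, under conditions on the density, and \cite{CLQH26} treats a normalized version. These are sufficient conditions for particular networks.

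A second group of papers studies optimal local classifiers through the error probability at a single node. Wei et al.~\cite{Wei22} compare the one-hop Bayes rule with linear aggregation. Tree-like neighborhoods of larger depth are treated in~\cite{KMS16,MX16,BFJ23,B26}. A one-node bound controls only the expected number of errors. It does not exclude that the errors occur together on a rare event, since neighborhoods overlap. Finally, sharp exact recovery thresholds are known for estimators that see the whole graph~\cite{AFW22,WW24}. They do not decide the conjecture, because in its main range the whole graph reveals the partition. We know of no earlier high-probability lower bound at the scale~\eqref{eq:conj} that covers all attention functions, and of no sharp threshold for all networks of a given depth.

Several of our tools are borrowed. Changing the measure around one node is a familiar device in block models, see, e.g.,~\cite{YP16}. Revealing coordinates in order and paying for their drift with relative entropy goes back to Marton and F\"ollmer, see~\cite{Marton86,Lehec13}. Comparing two labels by counting paths follows~\cite{Mas14,AS15}.

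\subsection{Our contributions}
Write $s=\norm\mu/\sigma$. Our findings are as follows.
\begin{itemize}
\item The conjecture holds for every $M<2$ and fails for every $M>2$.
\item One layer can classify all nodes when an explicit signal-to-noise ratio $s^2+\lambda m(s)$ exceeds $2\log n$, and not below this level. Below it we find the exponent of the least possible number of errors. The lower bound also covers networks trained on the test graph, if their parameters have a short enough description.
\item For depth $L$, let $\rho=\lfloor 1/\alpha\rfloor+1$, where $D=n^{\alpha+o(1)}$. If $L<\rho$, the threshold is
\[
s^2D^L\,\Gamma^{2\min\{L,\rho-L\}}=2\log n .
\]
If $L\ge\rho$, perfect classification is possible exactly when $s^2n\to\infty$.
\end{itemize}
The model and the results are stated next. Section~\ref{sec:conc} collects concentration estimates, Section~\ref{sec:one} treats one layer, and Section~\ref{sec:deep} treats deeper networks.

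\subsection{The model}
The labels $y_1,\dots,y_n\in\{\pm1\}$ are independent and uniform. Put
\[
\pb=\frac{p+q}2,\qquad \Delta=\frac{p-q}2,\qquad D=n\pb,\qquad \Gamma=\frac{\Delta}{\pb}.
\]
Given the labels, the features $X_i\sim N(y_i\mu,\sigma^2I_d)$ and the edges $a_{ij}=a_{ji}\sim\Ber(p_{ij})$, $i<j$, are independent, where $p_{ij}=\pb+\Delta y_iy_j$. All parameters may depend on $n$. With high probability (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

Let $N_i$ consist of $i$ and its neighbors. A \emph{graph attention layer}, with weight vector $w\in\R^d$ and attention function $\Psi:\R^2\to\R$, predicts
\begin{equation}\label{eq:gat}
\hat y_i=\sgn\Big(\sum_{j\in N_i}\gamma_{ij}\inner{w,X_j}\Big),\qquad
\gamma_{ij}=\frac{\exp\Psi(\inner{w,X_i},\inner{w,X_j})}{\sum_{l\in N_i}\exp\Psi(\inner{w,X_i},\inner{w,X_l})}.
\end{equation}
Our lower bounds apply to two much larger classes.

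A \emph{one-layer classifier} predicts $\hat y_i=f_i(X,A_i)\in\{\pm1\}$, where $X$ is the whole feature matrix, $A_i$ is row $i$ of the adjacency matrix $A$, and the $f_i$ are any measurable functions. This allows any number of heads, any readout, node identifiers, and any preprocessing of the features that does not use the graph.

For a fixed $L\ge1$, let $B_i$ be the set of nodes within distance $L$ of $i$. Let $H_i$ be the graph on $B_i$ formed by the edges that have an endpoint within distance $L-1$ of $i$. An \emph{$L$-hop classifier} predicts $\hat y_i=f_i(H_i,(X_j)_{j\in B_i})$. Its input is all that can reach $i$ in $L$ rounds of message passing, with messages of any size, when each node starts with its identifier and its features.\footnote{A first layer that reads the degrees of the neighbors counts as two rounds.}

In both classes the functions $f_i$ may depend on all model parameters and on independent training data. We write $\err(f)=|\{i:\hat y_i\ne y_i\}|$.

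\subsection{Results}
With $g$ a standard Gaussian variable, define
\[
\vb=\frac{p(1-p)+q(1-q)}2=\pb(1-\pb)-\Delta^2,\qquad \lambda=\frac{n\Delta^2}{\vb},\qquad m=m(s)=\E\tanh(s^2+sg).
\]
We will see that $s^2/(1+s^2)\le m\le\min\{1,s^2\}$. In sparse graphs $\lambda\sim D\Gamma^2$.

\begin{assumption}\label{a1}
We have $n\vb=\omega(\log n)$ and $\lambda=o(n\log n)$.
\end{assumption}
This holds whenever $D=\omega(\log n)$ and $\max(p,q)$ is bounded away from $1$. It also allows $p\approx q$ and $p<q$.

\begin{theorem}\label{thm:one}
Suppose that Assumption~\ref{a1} holds and that $(s^2+\lambda m)/(2\log n)\to\theta\in[0,\infty]$. Fix $\eps>0$.
\begin{enumerate}
\item If $\theta+\eps<1$, then every one-layer classifier has $\err(f)\ge n^{1-\theta-\eps}$ w.h.p. Moreover, for some $c=c(\eps)>0$, the bound holds w.h.p. simultaneously for all $f$ in any given family $\mathcal C$ with
\[
\log|\mathcal C|\le c\min\{n^{1-\theta-\eps},\,n\log n/\lambda\}.
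\]
\item If $\max(p,q)$ is bounded away from $1$, then some graph attention layer~\eqref{eq:gat} with continuous $\Psi$ makes at most $n^{1-\theta+\eps}$ errors w.h.p. In particular, if $\theta>1$, one attention layer classifies all nodes correctly w.h.p.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Suppose that Assumption~\ref{a1} holds and that $s^2\le(2-\eps)\log n$ for a fixed $\eps>0$. If~\eqref{eq:conj} holds with a constant $M<2$, then every one-layer classifier, and so every graph attention layer, makes $n^{\Omega(1)}$ errors w.h.p. This is false for every $M>2$.
\end{corollary}

The bound on $s$ expresses the hard regime. Above $2\log n$, part 2 of the theorem gives perfect classification even for $p=q$. The second half of Assumption~\ref{a1} can fail only when $|p-q|\to1$ along a subsequence, and some restriction is needed there. Indeed, for $p=1$, $q=0$ and $\mu=0$ the graph is two cliques, and convolution labels both correctly with probability tending to $1/4$. The first half of the assumption matters only for the value of $M$, as we note after the proof.

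The variance in $\lambda$ deserves a comment. Given $X$ and $y_i$, an entry of $A_i$ has variance close to $\vb+\Delta^2$ near the threshold, and this is the quantity that enters a one-node Bayes calculation. The term $\Delta^2$ comes from the unknown labels of the other nodes, which are shared by all rows. Theorem~\ref{thm:one} shows that this term must be left out. In dense graphs the one-node calculation therefore suggests the wrong constant.

We turn to deeper networks. Let $\Phi$ be the standard Gaussian distribution function.

\begin{assumption}\label{a2}
The depth $L$ and the ratio $\Gamma$ are fixed, with $0<|\Gamma|<1$. Furthermore $D=\omega(\log^2n)$ and $D=n^{\alpha+o(1)}$, where $\alpha\in[0,1]$ and $1/\alpha\notin\{L,\dots,2L-1\}$.
\end{assumption}

\begin{theorem}\label{thm:deep}
Suppose that Assumption~\ref{a2} holds, and let $\rho=\lfloor1/\alpha\rfloor+1$, with $\rho=\infty$ if $\alpha=0$. When $L<\rho$, put $k=\min\{L,\rho-L\}$ and suppose that $s^2D^L\Gamma^{2k}/(2\log n)\to\theta\in[0,\infty]$. Fix $\eps>0$.
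\begin{enumerate}
\item If $L<\rho$ and $\theta+\eps<1$, then every $L$-hop classifier has $\err(f)\ge n^{1-\theta-\eps}$ w.h.p.
\item If $L<\rho$, then some $L$-hop classifier has $\err(f)\le n^{1-\theta+\eps}$ w.h.p.
\item If $L\ge\rho$, then the supremum of $\Prob(\err(f)=0)$ over $L$-hop classifiers is $\Phi(s\sqrt n)+o(1)$.
\end{enumerate}
\end{theorem}

When $1/\alpha$ is finite and not an integer, $\rho$ is the diameter of the graph. For $\rho\ge2L$ the optimal classifier just sums the features at distance $L$, and each hop costs a factor $\Gamma$ in signal. For smaller $\rho$, a node can use the cycles it sees to avoid this cost on the first $L-k$ hops. For example, two layers have threshold $s^2D^2\Gamma^4=2\log n$ for $\alpha<1/3$ and $s^2D^2\Gamma^2=2\log n$ for $1/3<\alpha<1/2$. For $\alpha>1/2$ they need only $s^2n\to\infty$.

\subsection{Proof sketch for Theorems 1 and 2}
In~\cite{BFJ21}, a node is misclassified when the averaged noise cancels the averaged signal. We show that a suitable cancellation of this kind leaves the node with no information about its label, so that every classifier must guess. The cancellation has probability $n^{-\theta+o(1)}$. The main difficulty is to show that the wrong guesses cannot all be concentrated on a rare event.

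For one layer, we fix the features and suppose that the classifier does well on a set of labelings of probability $e^{-K}$. We condition on this set and alter the edges of one node, one at a time, so that its row has the same law under both of its labels. The conditioning adds only $O(\lambda K/n)$ to the logarithmic cost. The expected number of errors is thus large even on the good set, a contradiction.

For depth $L$, we fix the graph and the labels and shift the Gaussian noise. The log-likelihood ratio of the shift at node $i$ is, up to an additive constant, a graph convolution of the noise. These convolutions are nearly orthogonal for different nodes, which permits a second moment argument. It remains to exclude that the nodes coordinate their guesses through the graph. When $D^{2L}\gg n$ their neighborhoods typically intersect, and we rule out coordination by an induction on the number of rounds.

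\section{Concentration estimates}\label{sec:conc}
Throughout, $C$ and $c$ are positive constants that may change from line to line.

\subsection{Features}
Let $x_i=\inner{X_i,\mu}/(\sigma\norm\mu)$, using any direction if $\mu=0$. Then $x=sy+g$ with $g\sim N(0,I_n)$. The other components of the features are independent of $(A,y,g)$. Given $X$, the labels are independent with means
\[
t_i=\E[y_i\mid X]=\tanh(sx_i),
\]
so $m=\E y_it_i=\E t_i^2$. Comparison with the best linear predictor of $y_i$ gives $m\ge s^2/(1+s^2)$. Since $\tanh$ is odd and $1$-Lipschitz, $m=\E[\tanh(s^2+sg_i)-\tanh(sg_i)]\le s^2$. Using $|t_i|\le s|x_i|$ for $s\le1$ and $|t_i|\le1$ for $s\ge1$, we get
\begin{equation}\label{eq:t}
t_i^2\le2m(1+|g_i|)^2 .
\end{equation}

\subsection{Functions of independent variables}
Let $\xi=(\xi_e)$ be finitely many independent variables. Let $I_1,\dots,I_r$ be index sets such that each index lies in at most $J$ of them. Finner's inequality~\cite{Finner92} states that for nonnegative functions $F_a$ of $\xi_{I_a}$,
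\begin{equation}\label{eq:finner}
\E\prod_aF_a\le\prod_a(\E F_a^J)^{1/J}.
\end{equation}
For any square-integrable function $F$ of $\xi$ we also have
\begin{equation}\label{eq:var}
\sum_a\Var\big(\E[F\mid\xi_{I_a}]\big)\le J\,\Var(F).
\end{equation}
To see this, take the orthogonal Hoeffding decomposition $F=\sum_SF_S$. The $a$-th term is $\sum_{\emptyset\ne S\subseteq I_a}\E F_S^2$, and a nonempty $S$ lies in at most $J$ of the sets.

\subsection{Degrees, spheres and paths}
\begin{lemma}\label{lem:spheres}
Suppose that Assumption~\ref{a2} holds and $D^L\le n^{1-c}$. Then w.h.p. the following hold, with uniform error terms.
\begin{enumerate}
\item[(a)] $|\sum_jy_j|\le\sqrt n\log n$.
\item[(b)] Each node has $(1+o(1))D(1+\Gamma)/2$ neighbors in its own class and $(1+o(1))D(1-\Gamma)/2$ in the other.
\item[(c)] For each set $R$ of one or two nodes and each $\ell\le L$, there are $(1+o(1))|R|D^\ell$ nodes at distance $\ell$ from $R$.
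\end{enumerate}
In particular, $|B_i|=(1+o(1))D^L$ and $|B_i\cap B_j|=o(D^L)$ for all $i\ne j$.
\end{lemma}
\begin{proof}
Parts (a) and (b) follow from the Chernoff bound. For (c), fix labels satisfying (a) and explore from $R$ one sphere at a time. Suppose that the spheres of radius less than $\ell$ have the stated sizes, and let $S$ be the last one. Each of the $n-o(n)$ unreached nodes $j$ joins the next sphere independently. It does so with probability $(1+o(1))\sum_{l\in S}p_{jl}$, because this sum is $O(D^L/n)$. These probabilities add up to $(1+o(1))|R|D^\ell$. A relative deviation of $(\log n)^{-1/4}$ has probability $n^{-\omega(1)}$, so we may take a union bound. The last claim follows from $|B_i\cup B_j|=(2+o(1))D^L$.
\end{proof}

\begin{lemma}\label{lem:paths}
Suppose that Assumption~\ref{a2} holds with $\alpha>0$. Let $Y_{ij}$ be the number of self-avoiding paths of length $\rho$ from $i$ to $j$. Then w.h.p., uniformly over $i\ne j$,
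\[
Y_{ij}=\frac{D^\rho}{n}\big(1+\Gamma^\rho y_iy_j+o(1)\big).
\]
\end{lemma}
\begin{proof}
We use the inequality of Kim and Vu~\cite{KV00}. Let $Y$ be a multilinear polynomial of degree $\rho$, with nonnegative coefficients, in $N$ independent Bernoulli variables. Let $E'$ be the maximum of $\E\partial_SY$ over nonempty sets $S$ of variables, and let $E=\max\{\E Y,E'\}$. Then for $z>1$,
\[
\Prob\big(|Y-\E Y|>C_\rho\sqrt{EE'}\,z^\rho\big)\le C_\rho N^{\rho-1}e^{-z}.
\]
Fix labels with $|\sum_jy_j|\le\sqrt n\log n$. Summing over the label patterns of the inner nodes shows that $\E Y_{ij}$ has the stated form. It is at least $n^c$, since $\alpha\rho>1$. A nonempty set $S$ of edges can be placed along the path in $O(1)$ ways. The remaining edges then form segments with fixed ends and lengths $r\le\rho-1$. Each segment contributes a factor of at most $n^{r-1}(2\pb)^r=(2D)^r/n\le n^{o(1)}$. Hence $E'\le n^{o(1)}$. Now take $z=\log^2n$ and a union bound.
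\end{proof}

\section{One-layer thresholds}\label{sec:one}
This section proves Theorem~\ref{thm:one} and Corollary~\ref{cor}. We write $\kappa=\Delta/\vb$ and $G=\lambda m$, so that $G=\kappa\Delta nm=\kappa^2n\vb m$.

\subsection{A testing bound that survives conditioning}
The next lemma bounds the error at one node when the other labels have any law of small relative entropy.

\begin{lemma}\label{lem:test}
Let $\vb>0$ and $0<\eta\le1/4$. Let $\nu$ be a product measure on $\{\pm1\}^N$ with means $t_1,\dots,t_N$, and let $\pi_+,\pi_-$ satisfy $\KL(\pi_\pm\|\nu)\le K$. For $\tau=\pm1$, let $P_\tau$ be the law of $(y,a)$, where $y\sim\pi_\tau$ and the $a_j\sim\Ber(\pb+\tau\Delta y_j)$ are independent given $y$. Then every $f:\{0,1\}^N\to\{\pm1\}$ satisfies
\[
\sum_{\tau=\pm1}P_\tau(f(a)\ne\tau)\ge\tfrac12e^{-T},
\]
where, for an absolute constant $C$,
\begin{equation}\label{eq:T}
T=\frac{\Delta^2}{\vb}\Big[\Big(\frac12+C\eta\Big)\sum_jt_j^2+C\sum_jt_j^2\min\Big\{1,\frac{\kappa^2t_j^2}{\eta^2}\Big\}+\frac{CK}\eta\Big]+\frac3\eta .
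\end{equation}
\end{lemma}
\begin{proof}
Replacing each $a_j$ by $1-a_j$ preserves $\vb$ and $|\Delta|$, so we may assume $\pb\le1/2$. Let $p_*=\max(p,q)$. Then $\min(p,q)\le\min(p_*,1-p_*)$, and hence
\begin{equation}\label{eq:pstar}
\vb\le p_*(1-p_*)\le2\pb(1-p_*).
\end{equation}

\emph{The coupling.} We build a law $Q$ for a triple $(y^+,y^-,a)$ one coordinate at a time. At step $j$, let $u^\tau$ be the mean of $y_j$ under $\pi_\tau$ given $y_{<j}=y^\tau_{<j}$. Put $p^\tau(z)=\pb+\tau\Delta z$. Let $P_{\tau,j}$ be the law of a pair $(z,a_j)$ in which $z\in\{\pm1\}$ has mean $u^\tau$ and $a_j\sim\Ber(p^\tau(z))$ given $z$. Under this law $a_j$ has mean $b^\tau=\pb+\tau\Delta u^\tau$.

We will multiply $P_{\tau,j}$ by a density $1+w_j^\tau$, where
\[
w_j^\tau=-\vartheta^\tau(z)\,(a_j-p^\tau(z)).
\]
This leaves the law of $z$ unchanged. We will choose $\vartheta^\pm$ so that $a_j$ has the same law for both values of $\tau$. Under $Q$, we draw $a_j$ from this common law, and then draw $y_j^+$ and $y_j^-$ independently from the two conditional laws of $z$ given $a_j$. Thus $y^\tau\sim\pi_\tau$ under $Q$. Write $U_j=\max_\tau|u^\tau|$ and $\chi^\tau=\E_{P_{\tau,j}}(w_j^\tau)^2$.

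Call step $j$ \emph{small} if $|\kappa|U_j\le\eta$. In this case
\[
v^\tau:=\E\big[p^\tau(z)(1-p^\tau(z))\big]=\vb+\tau\Delta u^\tau(1-2\pb)\ge(1-\eta)\vb ,
\]
and we take $\vartheta^\tau=\tau\Delta u^\tau/v^\tau$. The new mean of $a_j$ is $b^\tau-\vartheta^\tau v^\tau=\pb$. Moreover $|w_j^\tau|\le2\eta$ and $\chi^\tau\le\Delta^2U_j^2/((1-\eta)\vb)$.

At any other step, let $b=\min_\tau b^\tau$ and $r^\tau=1-b/b^\tau$, with $r^\tau=0$ if $b^\tau=0$. Take $\vartheta^\tau(z)=r^\tau/(1-p^\tau(z))$. This replaces $p^\tau(z)$ by $(1-r^\tau)p^\tau(z)$, so the new mean of $a_j$ is $b$. Also $\chi^\tau\le(r^\tau)^2b^\tau/(1-p_*)$. If $b^\tau\ge\pb/2$, then $(r^\tau)^2b^\tau=(b^\tau-b)^2/b^\tau\le8\Delta^2U_j^2/\pb$. Otherwise $|\Delta|U_j\ge\pb/2$, and $(r^\tau)^2b^\tau\le\pb/2\le2\Delta^2U_j^2/\pb$. In both cases~\eqref{eq:pstar} gives $\chi^\tau\le16\Delta^2U_j^2/\vb$.

\emph{The change of measure.} Fix $\tau$. Modify the construction by drawing $(y_j^\tau,a_j)$ from $P_{\tau,j}$, and then $y_j^{-\tau}$ from the same conditional law as before. Choices on histories of $Q$-probability zero are made arbitrarily. Under the modified law $(y^\tau,a)\sim P_\tau$, and $Q$ has density $\Lc_\tau=\prod_j(1+w_j^\tau)$ with respect to it. Since $f(a)\ne\tau$ for one value of $\tau$,
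\begin{equation}\label{eq:com}
\sum_\tau P_\tau(f(a)\ne\tau)\ge e^{-T}\sum_\tau Q\big(f(a)\ne\tau,\ \Lc_\tau\le e^T\big)\ge e^{-T}Q\big(\max_\tau\Lc_\tau\le e^T\big).
\end{equation}

\emph{The cost.} Let $c_j=(\frac12+C\eta)\Delta^2U_j^2/\vb$ at small steps and $c_j=16\Delta^2U_j^2/\vb$ at the others. It is determined by the past. At a small step, Taylor's theorem gives
\[
\E_Q[(1+w_j^\tau)^\eta\mid\text{past}]=\E_{P_{\tau,j}}(1+w_j^\tau)^{1+\eta}\le1+\frac{\eta(1+\eta)}{2(1-2\eta)}\chi^\tau\le e^{\eta c_j}.
\]
At the other steps, Jensen's inequality bounds the left side by $(1+\chi^\tau)^\eta\le e^{\eta c_j}$. Hence $\E_Q\exp(\eta(\log\Lc_\tau-\sum_jc_j))\le1$. Since $e^{-3}<1/8$, with $Q$-probability at least $3/4$ we have $\log\Lc_\tau\le\sum_jc_j+3/\eta$ for both $\tau$.

Let $\delta_j=\max_\tau|u^\tau-t_j|$ at step $j$. The chain rule for relative entropy and Pinsker's inequality give
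\[
\E_Q\sum_j\delta_j^2\le2\KL(\pi_+\|\nu)+2\KL(\pi_-\|\nu)\le4K .
\]
So $\sum_j\delta_j^2\le16K$ with probability at least $3/4$. We have $U_j\le|t_j|+\delta_j$. At small steps we use $U_j^2\le(1+\eta)t_j^2+2\delta_j^2/\eta$. At the other steps, either $U_j\le2\delta_j$, or else $U_j\le2|t_j|$ and therefore $|\kappa t_j|>\eta/2$. Summing these bounds gives $\sum_jc_j+3/\eta\le T$. Thus the last probability in~\eqref{eq:com} is at least $1/2$.
\end{proof}

\subsection{Proof of part 1 of Theorem 1}
\begin{proof}
Let $\eta>0$ be small in terms of $\eps$. Put
\[
N_0=n^{1-\theta-\eps},\qquad K=\min\{N_0,\ \eta^2n\log n/\lambda\}.
\]
Then $K\to\infty$ by Assumption~\ref{a1}. Also $s^2,G\le2\log n$ for large $n$. Let $I_0=\{i:|t_i|\le1/2\}$. We claim that w.h.p.
\begin{equation}\label{eq:typ}
\frac\lambda n\sum_jt_j^2\le G+1,\qquad \frac{\lambda\kappa^2}n\sum_jt_j^4\le\eta^3\log n,\qquad |I_0|\ge\frac{ne^{-s^2/2}}{\log n}.
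\end{equation}
By~\eqref{eq:t}, the first quantity has mean $G$ and variance $O(G^2/n)$. The second has mean $O(G^2/(n\vb))=o(\log n)$. For the third, the density of $x_i$ is at least $e^{-s^2/2}$ times the standard Gaussian density. So the binomial variable $|I_0|$ has mean at least $cne^{-s^2/2}/\sqrt{\log n}\ge n^{1-\theta-o(1)}$. This proves the claim.

From now on we condition on an $X$ satisfying~\eqref{eq:typ}, and let $\nu$ be the conditional law of $y$. Fix a one-layer classifier $f$ and define
\[
e_i(y)=\Prob(f_i(X,A_i)\ne y_i\mid X,y),\qquad \Gc=\Big\{y:\sum_ie_i(y)\le5N_0\Big\}.
\]
We show that $\nu(\Gc)<e^{-K}$. Suppose not, and let $\pi=\nu(\cdot\mid\Gc)$. Then $\KL(\pi\|\nu)\le K$. As $\nu$ is a product measure, superadditivity of relative entropy and Pinsker's inequality give $\sum_i(\E_\pi y_i-t_i)^2\le2K$. Hence all but $32K=o(|I_0|)$ of the nodes $i\in I_0$ satisfy $\pi(y_i=\tau)\ge1/8$ for both $\tau$.

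Fix such a node, and let $\pi_\tau$ be the law of $(y_j)_{j\ne i}$ under $\pi$ given $y_i=\tau$. Its density with respect to the corresponding marginal of $\nu$ is at most $8e^K$. So Lemma~\ref{lem:test} applies to $f_i(X,\cdot)$, with $K+3$ in place of $K$. By~\eqref{eq:typ}, the choice of $K$, and $\Delta^2/\vb=\lambda/n=o(\log n)$, the exponent~\eqref{eq:T} is at most $G/2+C\eta\log n$. Therefore
\[
\E_\pi e_i=\sum_\tau\pi(y_i=\tau)\,P_\tau(f_i(X,a)\ne\tau)\ge\tfrac1{16}e^{-G/2}n^{-C\eta}.
\]
Summing over these nodes gives $\E_\pi\sum_ie_i\ge n^{1-\theta-C\eta-o(1)}$. For $C\eta<\eps$ and large $n$ this exceeds $5N_0$, which contradicts the definition of $\Gc$.

Now fix $y\notin\Gc$. The edges are independent, and each one appears in two rows of $A$. By~\eqref{eq:finner},
\[
\E[e^{-\err(f)}\mid X,y]\le\prod_i\big(1-(1-e^{-2})e_i(y)\big)^{1/2}\le e^{-2N_0}.
\]
Markov's inequality now gives $\Prob(\err(f)\le N_0\mid X)\le e^{-K}+e^{-N_0}\le2e^{-K}$. The event~\eqref{eq:typ} does not depend on $f$. We may therefore take a union bound over any family with $\log|\mathcal C|\le K/2$.
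\end{proof}

\subsection{Proof of part 2 of Theorem 1}
\begin{proof}
It suffices to treat subsequences along which $s^2/\log n$ and $G/\log n$ converge in $[0,\infty]$.

Suppose first that $G=o(\log n)$ or $\lim s^2/\log n>3$. The predictions $\sgn(x_i)$ make at most $ne^{-s^2/2}$ errors in expectation, which is enough. To obtain them from~\eqref{eq:gat}, take $\inner{w,X_j}=x_j$ and $\Psi(x,x')=Rxx'$. As $R\to\infty$, the weights concentrate on the $j\in N_i$ that maximizes $x_ix_j$, and this maximum is at least $x_i^2>0$. So for $R=R(n)$ large enough, w.h.p. the layer outputs $\sgn(x_i)$ at every node.

In the remaining case $s^2=O(\log n)$ and $G=\Omega(\log n)$. Since $\max(p,q)$ is bounded away from $1$, we have $c\pb\le\vb\le\pb$, $|\kappa|\le C$ and $G\le CD$.

\emph{The layer.} Take $\inner{w,X_j}=\sgn(\kappa)x_j$. Define $\Psi$, as a continuous function of $x_i$ and $x_j$, by
\[
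e^{\Psi}=\frac{\tanh(sx_j)}{x_j}\,\max\Big\{\frac12,\ 1+\frac{sx_i\tanh(sx_j)}{\kappa Dm}\Big\}.
\]
W.h.p. $\max_i|x_i|=O(\sqrt{\log n})$. Using $s^2\le m(1+s^2)$ and $D\ge n\vb$, we get
\[
\frac{s|x_i|}{|\kappa|Dm}\le\frac{|x_i|\sqrt{1+s^2}}{\sqrt{Gn\vb}}=o(1).
\]
So the maximum is always attained by its second argument, and $\hat y_i$ is the sign of
\begin{equation}\label{eq:score}
\kappa\sum_{j\in N_i}t_j+\frac{sx_i}{Dm}\sum_{j\in N_i}t_j^2 .
\end{equation}
Given $y_i$, the variables $a_{ij}t_j^2/m$, $j\ne i$, are independent with mean $\pb$. By~\eqref{eq:t} their $r$-th moments are at most $\pb C^rr!$. Since $D=\omega(\log n)$, Bernstein's inequality shows that w.h.p. their sum is $(1+o(1))D$ for all $i$. Also $\max_it_i^2/m=O(\log n)$ w.h.p. Thus, uniformly in $i$, the score~\eqref{eq:score} equals $Z_i+o(\log n)$, where
\[
Z_i=sx_i+\kappa\sum_{j\ne i}a_{ij}t_j .
\]
It remains to count the nodes with $y_iZ_i\le\frac\eps2\log n$.

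\emph{The errors.} Let $\mathcal E_i$ be the event that, with sums over $j\ne i$,
\begin{gather*}
\kappa y_i\sum_jp_{ij}t_j=(1+o(1))G,\qquad \kappa^2\sum_jp_{ij}(1-p_{ij})t_j^2=(1+o(1))G,\\
\pb\sum_j|\kappa t_j|^3\le CG\sqrt{G/D}.
\end{gather*}
These events hold for all $i$ w.h.p. To check this, replace $y_i$ by a fixed sign and sum over all $j\in[n]$, which adds a term of size $O(1)$. The first two quantities then have mean $G$, because $\E t_j=\E y_jt_j^2=0$. Their variances are $O(G)$ and $O(G^2/n)$, so Chebyshev's inequality applies for both signs. The third bound follows from~\eqref{eq:t} and the law of large numbers.

Condition on $y$ and $(x_j)_{j\ne i}$, which determine $\mathcal E_i$. For $0<\zeta\le1$, expanding the Bernoulli moment generating functions to third order shows that on $\mathcal E_i$,
\[
\log\E\big[e^{-\zeta y_iZ_i}\mid y,(x_j)_{j\ne i}\big]\le-\Big(\zeta-\frac{\zeta^2}2\Big)(s^2+G)+o(G)+C\zeta^3G\sqrt{G/D}.
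\]
If $G=O(\log n)$, then $\zeta=1$ gives the bound $-(\theta-o(1))\log n$. The expected number of $i$ for which $\mathcal E_i$ holds and $y_iZ_i\le\frac\eps2\log n$ is then at most $n^{1-\theta+\eps/2+o(1)}$. If $G=\omega(\log n)$, a small constant $\zeta$ shows that this expected number is $o(1)$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Proof of Corollary 1}
\begin{proof}
Since $\vb\ge\pb(1-\max(p,q))$, condition~\eqref{eq:conj} implies $\lambda s^2\le\frac{M^2}2\log n$. If $\lambda\le\sqrt{\log n}$, then $s^2+\lambda m\le(2-\eps+o(1))\log n$. Otherwise $s^2=o(\log n)$, and $m\le s^2$ gives $s^2+\lambda m\le(M^2/2+o(1))\log n$. So every subsequential limit $\theta$ is at most $\max\{1-\eps/2,M^2/4\}<1$, and part 1 of Theorem~\ref{thm:one} applies.

For $M>2$, take $p=2q=n^{-1/2}$ and equality in~\eqref{eq:conj}. Then $s\to0$, $m\sim s^2$ and $\theta=M^2/4>1$, so part 2 applies.
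\end{proof}

The lower bound used $n\vb=\omega(\log n)$ only for the middle estimate in~\eqref{eq:typ}. If we assume just $\vb>0$ and $\lambda=o(n\log n)$, we can bound the minimum in~\eqref{eq:T} by $1$ instead. This replaces $G$ by $CG$, and proves the first claim of the corollary for a smaller absolute constant $M$.

\section{Deeper networks}\label{sec:deep}
This section proves Theorem~\ref{thm:deep}. Until the last subsection we assume $L<\rho$ and write $h=L-k$. The excluded values of $\alpha$ ensure that $L+k-1<1/\alpha$. So for some fixed $c_0>0$ and large $n$,
\begin{equation}\label{eq:gap}
D^L\le D^{L+k-1}\le n^{1-c_0}.
\end{equation}
For a node $i$, let $S_\ell$ be the set of nodes at distance $\ell$ from it. The \emph{tree} of $i$ joins each node of $S_\ell$, $1\le\ell\le L$, to its lowest-numbered neighbor in $S_{\ell-1}$, its parent. For $j\in S_L$, let $\anc(j)$ be its ancestor in $S_h$.

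\subsection{A shift that hides one label}
Fix $i$. Call $S_0\cup\dots\cup S_h$ the \emph{core}. A \emph{block} is a node of $S_{h+1}$ together with its descendants. List the blocks as $b_1,b_2,\dots$, in the order of their top nodes. Let $\Fc_r$ be the $\sigma$-field generated by $H_i$ and the labels in the core and in $b_1,\dots,b_r$. Define $u^i\in[-1,1]^n$ by
\[
u^i_j=y_j\ \text{ in the core},\qquad u^i_j=\E[y_j\mid\Fc_{r-1}]\ \text{ for }j\in b_r,\qquad u^i_j=0\ \text{ for }j\notin B_i .
\]
This vector is a function of $H_i$ and $y_{B_i}$.

\begin{lemma}\label{lem:shift}
Suppose that $s^2D^L=O(\log n)$. Uniformly in $i$, the following hold.
\begin{enumerate}
\item[(a)] The law of $(H_i,y_i,(x-su^i)_{B_i})$ is within total variation distance $o(1)$ of the law of $(H_i,y_i,g_{B_i})$.
\item[(b)] With probability $1-o(1)$, $\norm{u^i}^2\le(1+o(1))D^L\Gamma^{2k}$.
\end{enumerate}
\end{lemma}
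\begin{proof}
Call the tree \emph{regular} if $|S_L|=(1+o(1))D^L$ and no node has more than $2D$ children. It is regular w.h.p. by Lemma~\ref{lem:spheres}, and then every block has $O(D^{k-1})$ nodes.

(a) Condition on $\Fc_0$, which determines $H_i$ and $y_i$, and suppose the tree is regular. We have $x-su^i=g+sz$, where $z=y-u^i$ vanishes on the core. Given $\Fc_{r-1}$ and the noise on the core and the earlier blocks, $(g+sz)_{b_r}$ is a mixture of Gaussians. Its $\chi^2$-divergence from the standard Gaussian satisfies
\[
1+\chi^2=\E\exp\big(s^2\inner{z_{b_r},z'_{b_r}}\big)\le\exp(8s^4|b_r|^2).
\]
Here $z'$ is a conditionally independent copy of $z$. The inequality is Hoeffding's lemma, since the inner product has mean zero and absolute value at most $4|b_r|$. Now use $\KL\le\log(1+\chi^2)$, the chain rule and convexity. The relative entropy of $(g+sz)_{B_i}$ with respect to $g_{B_i}$ is at most
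\[
8s^4\sum_r|b_r|^2=O(s^4D^{L+k-1})=O(\log^2n/D)=o(1),
\]
where we used $k\le L$. Pinsker's inequality gives (a).

(b) Call a block \emph{clean} if all edges of $H_i$ that touch it are tree edges. Specifying the tree amounts to requiring that certain pairs are edges and certain others are not. So, given the labels and a regular tree, the expected number of further edges of $H_i$ is $O(D^{L-1}\cdot D^L\cdot D/n)$. Each such edge touches at most two blocks. By~\eqref{eq:gap} and Markov's inequality, w.h.p. the blocks that are not clean contain $o(D^L)$ nodes in total.

Let $b$ be a clean block of a regular tree, and let $B^\circ=B_i\setminus S_L$. Specifying $H_i$ amounts to specifying $a_{jl}$ for all pairs that meet $B^\circ$. Hence the law of $y_b$, given $H_i$ and all labels outside $b$, is proportional to
\begin{equation}\label{eq:post}
e^{-\beta\Xi}\prod_{j\in b}\big(1+\Gamma y_jy_{\mathrm{parent}(j)}\big),\qquad \tanh\beta=\frac{\Delta}{1-\pb}.
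\end{equation}
Here $\beta=O(D/n)$, and $\Xi$ is the sum of $y_jy_l$ over the non-adjacent pairs that meet both $b$ and $B^\circ$.

Suppose that $|\sum_{l\notin b}y_l|\le2\sqrt n\log n$. There are $O(D^{k-2})$ nodes $j\in b\cap B^\circ$, and none if $k=1$. Each has at most one neighbor outside $b$, so its pairs with the nodes outside $b$ contribute $O(\sqrt n\log n)$ to $\Xi$. The number of other pairs is at most $|b||B^\circ|=O(D^{L+k-2})$. Since $2(k-1)\le L+k-1$, we obtain from~\eqref{eq:gap} that
\[
|\beta\Xi|=O\Big(\frac{D^{k-1}\log n}{\sqrt n}+\frac{D^{L+k-1}}n\Big)=o(1),
\]
uniformly in $y_b$. Without the factor $e^{-\beta\Xi}$, the law~\eqref{eq:post} is a Markov chain down the tree with correlation $\Gamma$ per edge. So the conditional mean of $y_j$, for $j\in b\cap S_L$, is $\Gamma^ky_{\anc(j)}+o(1)$.

The coordinate $u^i_j$ is a conditional expectation of this mean, and $y_{\anc(j)}$ is $\Fc_0$-measurable. As $|b|\le\sqrt n$, Jensen's inequality gives
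\[
\E\big[\,|u^i_j-\Gamma^ky_{\anc(j)}|\ \big|\ H_i\big]\le o(1)+2\,\Prob\Big(\Big|\sum_ly_l\Big|>\sqrt n\log n\ \Big|\ H_i\Big).
\]
The right side is $o(1)$ w.h.p. Summing over the clean blocks and using Markov's inequality, we find that w.h.p. $\sum_{j\in S_L}|u^i_j-\Gamma^ky_{\anc(j)}|=o(D^L)$. Since $|B^\circ|=o(D^L)$ and $|u_j^i|\le1$, this proves (b).
\end{proof}

\subsection{Averages of local functions}
The next lemma shows that the nodes cannot coordinate, even when most pairs of neighborhoods intersect.

\begin{lemma}\label{lem:local}
For each $i$, let $\phi_i\in[0,1]$ be a function of $H_i$ and $y_{B_i}$, and let $F=\frac1n\sum_i\phi_i$. Under~\eqref{eq:gap}, $\Var(F)=o(1)$, uniformly in the choice of the functions.
\end{lemma}
\begin{proof}
Generate the graph as $a_{jl}=\mathbf 1\{U_{jl}\le p_{jl}\}$, with independent uniform variables $U_{jl}$. Let $\xi$ be the family of all labels and all $U_{jl}$. These are independent. Say that $y_j$ and $(U_{jl})_l$ are \emph{attached} to $j$. In this proof, distances refer to the larger graph with edges $\{U_{jl}\le\max(p,q)\}$. Its maximum degree is at most $3D$ w.h.p.

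For a random list $R$ of nodes, let $\Hc_\ell(R)$ be generated by $R$ and the variables attached to nodes within distance $\ell$ of $R$. Let $\Hc_{-1}(R)$ be generated by $R$ alone. Put $r=\lceil\log n\rceil$. For $-1\le\ell\le L$, let $R_\ell$ be a list of $r^{L-\ell}$ independent uniform nodes, independent of $\xi$, and set
\[
V_\ell=\Var\big(\E[F\mid\Hc_\ell(R_\ell)]\big).
\]
Then $V_{-1}=0$. We show that $V_\ell\le V_{\ell-1}+o(1)$ for $0\le\ell\le L$.

Split $R_{\ell-1}$ into lists $R^1,\dots,R^r$, each distributed as $R_\ell$, and let $\Hc=\Hc_{\ell-1}(R_{\ell-1})$. Given $\Hc$, the nodes within distance $\ell$ of each $R^a$ are known. The unrevealed variables are still independent, with their original laws. Let $I_a$ index the unrevealed variables attached to those nodes, and let $J\le r$ be the largest number of the sets $I_a$ that share an index. Together, $\Hc$ and $\xi_{I_a}$ determine $\Hc_\ell(R^a)$. Hence
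\[
V_\ell\le\Var\big(\E[F\mid\Hc,\xi_{I_a}]\big)=V_{\ell-1}+\E\,\Var\big(\E[F\mid\Hc,\xi_{I_a}]\ \big|\ \Hc\big).
\]
Average over $a$ and apply~\eqref{eq:var} conditionally on $\Hc$. This gives $V_\ell\le V_{\ell-1}+\E J/r$.

Let $J_0=\lceil2/c_0\rceil$. If the maximum degree is at most $3D$, every ball of radius $L$ has at most $Cn^{1-c_0}$ nodes. The probability that some such ball contains $J_0$ entries of $R_{\ell-1}$ is then at most $n(Cr^{L+1}n^{-c_0})^{J_0}=o(1)$. Each variable is attached to at most two nodes, so $J\le2J_0$ w.h.p. Thus $\E J/r=o(1)$, and we conclude that $V_L=o(1)$.

Finally, $R_L$ is a single uniform node $\iota$. The variable $\phi_\iota$ is $\Hc_L(R_L)$-measurable, and $\E[\phi_\iota\mid\xi]=F$. Therefore
\[
\Var(F)=\Cov(F,\phi_\iota)=\Cov\big(\E[F\mid\Hc_L(R_L)],\phi_\iota\big)\le\sqrt{V_L}=o(1).\qedhere
\]
\end{proof}

\subsection{Proof of part 1 of Theorem 2}
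\begin{proof}
Our estimates are uniform in $f$. We may therefore condition on the feature components orthogonal to $\mu$, and regard $f_i$ as a function of $(H_i,x_{B_i})$. Note that $s^2D^L=O(\log n)$. Write $\E_g$ for expectation over $g$ with $(A,y)$ fixed. The density of $g-su^i$ with respect to $g$ is
\[
\Lc_i(g)=\exp\big(-s\inner{u^i,g}-s^2\norm{u^i}^2/2\big).
\]
Let $F_i(g)$ be the indicator of the event that
\[
f_i(H_i,(sy+g)_{B_i})\ne y_i,\qquad s^2\norm{u^i}^2\le(2\theta+\eps/2)\log n,\qquad \Lc_i(g)\le n^{\theta+\eps/2}.
\]
Put $W=\frac1n\sum_i\Lc_iF_i$. Then $\err(f)\ge n^{1-\theta-\eps/2}W$, so it suffices to show that $W\to1/2$ in probability.

\emph{First moment.} Let $\tilde F_i(g)=F_i(g-su^i)$ and $\phi_i=\E_g\tilde F_i=\E_g\Lc_iF_i$. We check the three conditions that define $\tilde F_i$. The second holds w.h.p. by Lemma~\ref{lem:shift}(b). The third then holds w.h.p., since $\log\Lc_i(g-su^i)$ is Gaussian with mean at most $(\theta+\eps/4)\log n$ and variance $O(\log n)$. By Lemma~\ref{lem:shift}(a), the first has probability $\Prob(f_i(H_i,g_{B_i})\ne y_i)+o(1)$. This is $1/2+o(1)$, because flipping all labels shows that $y_i$ is independent of $(A,g)$. Hence $\E\phi_i=1/2+o(1)$. Since $\phi_i$ is a function of $H_i$ and $y_{B_i}$, Lemma~\ref{lem:local} shows that $\E_gW\to1/2$ in probability.

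\emph{Second moment.} Fix $(A,y)$ satisfying the conclusions of Lemma~\ref{lem:spheres}. We show that the variance of $W$ over $g$ is $o(1)$. The terms $i=j$ contribute at most $n^{\theta+\eps/2-1}=o(1)$ to $\E_gW^2$.

For $i\ne j$, let $O=B_i\cap B_j$ and $r_{ij}=s^2|O|$. Then $r_{ij}=o(\log n)$ uniformly. Let $\phi_{ij}(g_O)=\E_g[\tilde F_i\mid g_O]$, and let $V_{ij}$ be its variance. The functions $\tilde F_i$ and $\tilde F_j$ share only the coordinates in $O$. So a shift by $su^i+su^j$ gives
\[
\E_g[\Lc_iF_i\Lc_jF_j]=e^{s^2\inner{u^i,u^j}}\,\E_g\big[\phi_{ij}(g_O-su^j_O)\,\phi_{ji}(g_O-su^i_O)\big].
\]
The prefactor is at most $e^{r_{ij}}\le1+r_{ij}n^{o(1)}$. The total variation distance between the laws of $g_O-su_O^j$ and $g_O$ is at most $\sqrt{r_{ij}}$, so
\[
\E_g|\phi_{ij}(g_O-su^j_O)-\phi_i|\le\sqrt{V_{ij}}+\sqrt{r_{ij}}.
\]
All these functions take values in $[0,1]$. Therefore
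\begin{equation}\label{eq:cov}
\E_g[\Lc_iF_i\Lc_jF_j]-\phi_i\phi_j\le r_{ij}n^{o(1)}+2\sqrt{r_{ij}}+\sqrt{V_{ij}}+\sqrt{V_{ji}}.
\end{equation}
Each node lies in at most $2D^L$ of the balls $B_j$. Hence $\sum_jr_{ij}\le4s^2D^{2L}=O(D^L\log n)$, and~\eqref{eq:var} gives $\sum_jV_{ij}\le2D^L$. By~\eqref{eq:gap} and Jensen's inequality, the right side of~\eqref{eq:cov} has average at most $n^{-c_0/2+o(1)}$ over pairs. This completes the proof.
\end{proof}

\subsection{Proof of part 2 of Theorem 2}
\begin{proof}
We first check that w.h.p. every node $i$ can compute $y_iy_j$ from $H_i$, for all $j\in S_h$. This is trivial if $h=0$. Otherwise $\rho=L+k$. Consider a path $i=i_0,\dots,i_\rho=j$ and its edge $\{i_a,i_{a+1}\}$. If $a\le L-1$, then $i_a$ is within distance $L-1$ of $i$. If $a\ge L$, then $i_{a+1}$ is within distance $h+k-1=L-1$ of $i$, by way of $j$. So the path lies in $H_i$. Node $i$ can thus compute $Y_{ij}$, and Lemma~\ref{lem:paths} gives
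\begin{equation}\label{eq:rel}
y_iy_j=\sgn\big(\Gamma^\rho(Y_{ij}-D^\rho/n)\big).
\end{equation}
It follows that some $L$-hop classifier agrees w.h.p., at all nodes, with the sign of
\[
Z_i=\sgn(\Gamma)^k\sum_{j\in S_L}y_iy_{\anc(j)}\,x_j .
\]

Fix $(A,y)$ satisfying the conclusions of Lemma~\ref{lem:spheres}. By part (b) of that lemma, there are $(1+o(1))D^L$ walks $i=i_0,\dots,i_L$, and the sum of $y_{i_h}y_{i_L}$ over them is $(\Gamma^k+o(1))D^L$. By part (c), all but $o(D^L)$ of these walks are paths down the tree. So $y_iZ_i$ is Gaussian with mean $(1+o(1))s|\Gamma|^kD^L$ and variance $(1+o(1))D^L$. The expected number of nodes with $y_iZ_i\le0$ is at most $n\exp(-(\frac12-o(1))s^2D^L\Gamma^{2k})$. The claim follows from Markov's inequality.
\end{proof}

\subsection{Proof of part 3 of Theorem 2}
\begin{proof}
Now $\rho\le L$, so every path of length $\rho$ from $i$ lies in $H_i$. By Lemma~\ref{lem:paths} and $|\Gamma|<1$, w.h.p. $B_i=[n]$ and~\eqref{eq:rel} holds for all $i\ne j$. Each node can then output the sign of $\sum_jy_iy_jx_j$. All these outputs are correct when $\sum_jy_jx_j>0$, which has probability $\Phi(s\sqrt n)$.

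Conversely, reveal all the products $y_1y_j$. The graph then carries no further information about $y_1$. Deciding $y_1$ is a test between two Gaussians with identity covariance whose means are $2s\sqrt n$ apart. No classifier is correct at node $1$ with probability above $\Phi(s\sqrt n)$.
\end{proof}

\section{Conclusion and Future Work}
The gain of $\sqrt D$ that graph convolution obtains from one hop is, up to constants that we have identified, all that any layer can obtain when the features are weak. This settles the conjecture of~\cite{FLYBJ23}. At greater depth, averaging remains optimal until the diameter falls below $2L$. After that, weights computed from the graph do strictly better, while weights computed from the features give no further gain. Two questions remain open.
\begin{enumerate}
\item Theorem~\ref{thm:deep} assumes a fixed depth and a fixed $\Gamma$, and omits the exponents $\alpha$ at which the threshold jumps. It would be interesting to describe the transitions at these exponents, and to allow $\Gamma\to0$ or $L\to\infty$.
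\item Part 1 of Theorem~\ref{thm:one} allows a network to be fitted to the graph on which it is tested. We have not proved such a uniform bound at depth $L\ge2$.
\end{enumerate}

\end{document}
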